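\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}

\title{Random Patterns Are the Hardest to Attend To:\\ Tree Memories with Random Query Noise in Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory that relates Attention to Sparse Distributed Memory (SDM) is worked out for random patterns. We show that random patterns are the worst case for tree-structured memories, when there are $m=e^{\alpha n}$ patterns in dimension $n$ and the query is a uniformly chosen pattern corrupted by random noise. For arbitrary real patterns and Gaussian noise of any known variance, a hierarchical SDM computes softmax Attention, at the temperature matched to the noise, with vanishing error. It has $m\,e^{o(n)}$ neurons and expected query time $(2-m^{-2/n})^{n/2}e^{o(n)}$. We determine the full trade-off between neurons and time, and its improvement below the critical noise level. On random patterns, no tree with subexponential depth and tests of subexponential length retrieves the attended pattern with a better exponent, even if the tree is learned from the patterns. For binary patterns and bit flips, we obtain the exact worst-case exponent at near-linear size when $\alpha\le0.31$.
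\end{abstract}

\section*{Introduction}

SDM was designed to find the stored pattern that best matches a query while activating only a small part of the memory \cite{Kanerva}. Bricken and Pehlevan \cite{BP} related its read operation to Transformer Attention. Their optimal radii, like Kanerva's, are derived for random patterns. They name this as a limitation, find that recall deteriorates on correlated images, and leave open how SDM should be arranged in a hierarchy. Learned keys are far from random, so one would like to know what the theory of random patterns says about any others.

Correlation can hurt in two ways. It brings patterns closer together, so that even exact Attention tolerates less noise. No memory can repair this. It might also make the patterns that Attention would select harder to \emph{find}. We show that this second effect is absent from the exponent of the cost. Our queries are random perturbations of stored patterns, as in the experiments of \cite{BP}, and the number of patterns is exponential in the dimension. The patterns may have any cluster or manifold structure.

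For approximate near neighbor search in dimension $n\gg\ln m$, arbitrary data is known to be as easy as random data \cite{AR,ALRW}. In dimension $n=\Theta(\ln m)$, random data admits better exponents \cite{Dubiner,MO,BDGL,Laarhoven}, whose analyses use its randomness. We attain these better exponents on every pattern set. No approximation factor in distance is involved, and for Attention no separation between patterns is needed.

After fixing the model (Section \ref{sec:review}), we state matching upper and lower bounds for tree memories (Section \ref{sec:results}). The upper bound comes from a hierarchy in which each layer examines a few coordinates of the query. The chain rule for mutual information reduces its cost to a question about one scalar random variable (Section \ref{sec:routing}). The worst scalar is Gaussian in the continuous case and an unbiased bit in the binary case, and this gives the bounds for Attention (Section \ref{sec:attention}). Related work and limitations follow (Sections \ref{sec:related} and \ref{sec:discussion}). The remaining proofs are in the Appendix.

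\section{Review of SDM and Attention}
\label{sec:review}

Logarithms are natural and $h$ is the binary entropy. Asymptotics are for $n\to\infty$ with the other parameters fixed, and are uniform over pattern sets. We use the three primitives of SDM.

\emph{Patterns.} There are $m\le e^{\alpha n}$ patterns $\bp^\mu$, in $\R^n$ or in $\{\pm1\}^n$. Each has a pointer, or value, $\bv^\mu$ of Euclidean norm at most one. Real coordinates have magnitude at most $2^{\mathrm{poly}(n)}$ in units of the noise.

\emph{Query.} A source pattern is chosen uniformly and corrupted to give $\bxi$. In the continuous case we add $N(0,\sigma^2I)$. In the binary case we flip each bit with probability $\delta\in(0,1/2)$. The memory knows the noise level, and its own randomness is independent of the query. Write $P(y|x)$ for the noise on one coordinate. The posterior of the source and the Attention output are
\begin{equation}
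a_\mu(\bxi)=\frac{P^n(\bxi|\bp^\mu)}{\sum_\nu P^n(\bxi|\bp^\nu)},
\qquad \mathrm{Att}(\bxi)=\sum_\mu a_\mu(\bxi)\,\bv^\mu .
\end{equation}
For patterns of equal norm, $a(\bxi)$ is the softmax of the scores $\beta\langle\bp^\mu,\bxi\rangle$, with $\beta=1/\sigma^2$ or $\beta=\frac12\ln\frac{1-\delta}{\delta}$. We call this the \emph{matched} temperature. Unequal norms add a bias to each score.

\emph{Neurons.} A \emph{tree memory} is a rooted binary tree of depth $e^{o(n)}$, whose nodes are neurons. Each neuron applies a yes/no test to the query. The tests come from a fixed family of $\exp(e^{o(n)})$ measurable tests, so any description of subexponential length is allowed. A neuron is \emph{active} if its test and those of all its ancestors pass. Each leaf holds at most one pattern, and the patterns at active leaves are \emph{retrieved}. The tree may be random and may depend on the patterns in any way.

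We write $r$ for the expected number of neurons, and $T$ for the supremum over fixed queries of the expected number of active neurons. The tests that we construct have size and running time $\mathrm{poly}(n)$, so $r$ and $T$ also bound space and query time up to such factors. The tree is what makes $T$ a measure of work. A flat memory with one neuron per pattern could have a single active neuron, but finding it would be the original problem.

\section{Random Patterns Are the Worst Case}
\label{sec:results}

For $0<\sigma\le1$ and $0\le\omega\le\sigma$ with $\omega<1$, define
\begin{equation}
U(\omega)=-\frac12\ln(1-\omega^2),\qquad
E(\alpha,\sigma,\omega)=\frac12\ln\left(1+\frac{(\sigma-\omega)^2}{1-\omega^2}\cdot\frac{e^{2\alpha}-1}{e^{2\alpha}-1+\sigma^2}\right).
\end{equation}
The parameter $\omega$ trades neurons for time. For $0\le a\le\ln2$, let $\delta_a\le1/2$ solve $h(\delta_a)=\ln2-a$, and define
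\begin{equation}
F(a)=h\big(2\delta_a(1-\delta_a)\big)-h(\delta_a).
\end{equation}

\begin{theorem}[Attention]
\label{thm:att}
Fix $\alpha>0$. Every set of $m\le e^{\alpha n}$ patterns has a tree memory with the following costs.
\begin{itemize}
\item[(a)] For real patterns, Gaussian noise of any variance, and fixed $\omega\in[0,1)$,
\[ r\le m\,e^{nU(\omega)+o(n)},\qquad T\le e^{nE(\alpha,1,\omega)+o(n)} . \]
\item[(b)] For binary patterns, any fixed flip probability, and $\alpha<\ln2$,
\[ r\le m\,e^{o(n)},\qquad T\le\exp\Big(n\max_{a\le\alpha}F(a)+o(n)\Big). \]
The maximum equals $F(\alpha)$ when $\alpha\le0.31$.
\end{itemize}
The memory outputs a retrieved pattern whose law given $\bxi$ is within total variation $o(1)$ of the matched weights $a(\bxi)$, on average over $\bxi$. The mean of the pointers output by $n$ independent copies differs from $\mathrm{Att}(\bxi)$ by $o(1)$ in expected norm.
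\end{theorem}

For $m=e^{\alpha n}$ and $\omega=0$, part (a) gives time $(2-m^{-2/n})^{n/2}e^{o(n)}$. This is polynomially smaller than $m$ for every $\alpha$, and it never exceeds $2^{n/2+o(n)}$. At $\omega=1/2$, both $T$ and $r/m$ are at most $(4/3)^{n/2+o(n)}$.

The cost falls when the noise is below the level that Attention can tolerate, the analogue of Kanerva's critical distance. Say that Attention \emph{recalls} $\bp^\mu$ at a noise level if a query generated from $\bp^\mu$ at that level has $a_\mu(\bxi)\ge1/2$ with probability at least $1/2$. We choose units in which this level is one.

\begin{theorem}[Recall]
\label{thm:recall}
Fix $\alpha,\sigma,\omega$ as above. Every set of $m\le e^{\alpha n}$ real patterns has a tree memory with
\[ r\le m\,e^{nU(\omega)+o(n)},\qquad T\le e^{nE(\alpha,\sigma,\omega)+o(n)} \]
and the following property. Each pattern that Attention recalls at Gaussian noise level $1$ is retrieved, with probability $1-o(1)$, from a query generated from it at noise level $\sigma$.
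\end{theorem}

\begin{theorem}[Optimality among tree memories]
\label{thm:lower}
Fix $\alpha>0$ and let $m=\lfloor e^{\alpha n-n^{2/3}}\rfloor$. Suppose a tree memory retrieves the source of the query with probability at least $1/2$, where probabilities and costs are also averaged over the following random patterns.
\begin{itemize}
\item[(a)] Let the patterns be independent $N(0,(e^{2\alpha}-1)I)$ vectors and let the noise level be $\sigma\le1$. If $r\le m\,e^{nU(\omega)+o(n)}$ for an $\omega$ as above, then $T\ge e^{nE(\alpha,\sigma,\omega)-o(n)}$.
\item[(b)] Let $\alpha<\ln2$, let the patterns be independent and uniform on $\{\pm1\}^n$, and let $\delta=\delta_\alpha$. If $r\le m\,e^{o(n)}$, then $T\ge e^{nF(\alpha)-o(n)}$.
\end{itemize}
At noise level $1$ in (a), and at $\delta_\alpha$ in (b), the Attention weight of the source tends to one in probability.
\end{theorem}

On these instances a sample from the Attention weights is almost always the source. The exponents of Theorem \ref{thm:recall} and of the sampler in Theorem \ref{thm:att}(a) are therefore exact for tree memories. For $\alpha\le0.31$, the exponent in Theorem \ref{thm:att}(b) is the exact worst case over pattern sets and flip probabilities.

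\section{A Hierarchical SDM Routes Any Set of Patterns}
\label{sec:routing}

In SDM a pattern reaches a query through the neurons that lie in both the write circle and the read circle. We describe a typical address in this intersection by an \emph{address channel} $V(w|x,y)$, applied independently to each coordinate $x$ of the pattern and $y$ of the query. Its marginal $\bar V(w|x)=\int V(w|x,y)P(dy|x)$ plays the role of the write circle.

We allow two cases. In the \emph{finite case}, all alphabets are finite and all entries of $P$ and $V$ are positive. In the \emph{Gaussian case}, with $G,G'$ independent standard normals,
\begin{equation}
\label{eq:gauss}
Y=x+\sigma G,\qquad W=x+\omega G+\sqrt{1-\omega^2}\,G' .
\end{equation}
For now, a leaf may be a \emph{bucket} that holds several patterns.

\begin{theorem}[Routing]
\label{thm:route}
In either case, let $u=\max_xI(Y;W|X=x)$. Let $f$ be nondecreasing and concave, with
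\begin{equation}
\label{eq:scalar}
I(X;W|Y)\le f\big(I(X;W)\big)\quad\text{for every finitely supported scalar input }X .
\end{equation}
Suppose each of $m\le e^{\alpha n}$ patterns has a set of addresses $D_\mu$ with $\bar V^n(D_\mu|\bp^\mu)=1-o(1)$ uniformly. For each $\eps>0$ and large $n$ there is a tree memory with buckets such that:
\begin{itemize}
\item[(i)] each bucket has an address $\bw$ and holds only patterns with $\bw\in D_\mu$;
\item[(ii)] the expected number of neurons and stored copies is at most $m\,e^{n(u+5\eps)}$;
\item[(iii)] each query activates at most $e^{n(f(\alpha)+5\eps)}$ neurons in expectation;
\item[(iv)] for each $\mu$, a query generated from $\bp^\mu$ activates a bucket holding $\bp^\mu$ with probability $1-o(1)$.
\end{itemize}
\end{theorem}

A neuron of the hierarchy corresponds to a prefix $w_{<i}$ of an address. It stores the distribution of the next pattern coordinate given that prefix. For binary patterns, this is one coordinate of a softmax-weighted superposition of the patterns. The query combines this distribution with its own $i$th coordinate to predict $w_i$, and follows the branches that it finds likely.

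Let $\mathbf X$ be uniform on any subset of the patterns, and generate $\mathbf Y,\mathbf W$ from it. The logarithm of the number of branches to follow turns out to be the left side of
\begin{equation}
\label{eq:chain}
\sum_{i=1}^nI(X_i;W_i|Y_i,W_{<i})
\le\sum_{i=1}^nf\big(I(X_i;W_i|W_{<i})\big)
\le nf\Big(\frac{I(\mathbf X;\mathbf W)}n\Big)\le nf(\alpha).
\end{equation}
Given $W_{<i}$, the triple $(X_i,Y_i,W_i)$ is one use of the scalar channel with a finitely supported input. The first inequality is therefore Eq.~\ref{eq:scalar} with Jensen's inequality. The second uses Jensen again, the chain rule, and the identity $I(X_i;W_i|W_{<i})=I(\mathbf X;W_i|W_{<i})$. The third uses $I(\mathbf X;\mathbf W)\le\ln m$.

All correlations among the patterns have been absorbed into the conditioning on $W_{<i}$, which the tree carries out in advance. Appendix \ref{app:route} turns Eq.~\ref{eq:chain} into a proof of Theorem \ref{thm:route}.

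\section{Routing Computes Attention}
\label{sec:attention}

Appendix \ref{app:scalar} identifies the worst scalar inputs.

\begin{lemma}
\label{lem:scalar}
The following functions are nondecreasing and concave, and satisfy Eq.~\ref{eq:scalar}.
\begin{itemize}
\item[(a)] $f(a)=E(a,\sigma,\omega)$ in the Gaussian case, where $u=U(\omega)$.
\item[(b)] $f(a)=\max_{a'\le a}F(a')$ for bit flips of any probability with $V(w|x,y)=P(w|x)$, where $u=0$. This function equals $F(a)$ for $a\le0.31$.
\end{itemize}
\end{lemma}

It remains to keep the buckets small. Let
\[
b_\mu(\bw)=\frac{\bar V^n(\bw|\bp^\mu)}{\sum_\nu\bar V^n(\bw|\bp^\nu)},
\qquad \ell_\mu=-\E\ln b_\mu(\mathbf W),\quad \mathbf W\sim\bar V^n(\cdot|\bp^\mu).
\]

\begin{lemma}
\label{lem:conc}
For every $\mu$, $\Var(\ln b_\mu(\mathbf W))=O(n)$.
\end{lemma}

\begin{proof}
In the finite case, changing one coordinate changes $\ln b_\mu$ by $O(1)$, and the Efron--Stein inequality applies. In the Gaussian case $\bar V(\cdot|x)=N(x,1)$, so $\nabla\ln b_\mu=\bp^\mu-\sum_\nu b_\nu\bp^\nu$. Writing $H(b)$ for the entropy of the weights,
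\[
\sum_\nu b_\nu\|\bw-\bp^\nu\|^2=2H(b)-2\ln\sum_\nu e^{-\|\bw-\bp^\nu\|^2/2}\le2\ln m+\|\bw-\bp^\mu\|^2 .
\]
Hence $\|\nabla\ln b_\mu\|\le2\|\bw-\bp^\mu\|+\sqrt{2\ln m}$. The Gaussian Poincar\'e inequality gives the claim.
\end{proof}

Take $D_\mu=\{\bw:b_\mu(\bw)\ge e^{-\ell_\mu-\eps n}\}$. By Chebyshev's inequality, these sets satisfy the hypothesis of Theorem \ref{thm:route}. Since $\sum_\mu b_\mu=1$, every address satisfies
\begin{equation}
\label{eq:load}
\sum_{\mu:\,\bw\in D_\mu}e^{-\ell_\mu}\le e^{\eps n}.
\end{equation}
In both proofs below, we finish by expanding each bucket into a balanced subtree whose tests always pass, and letting $\eps$ tend to zero sufficiently slowly.

\begin{proof}[Proof of Theorem \ref{thm:recall}]
Use Eq.~\ref{eq:gauss}, so that $b$ is the vector of Attention weights at noise level $1$. A recalled pattern has $\ell_\mu=O(\sqrt n)$ by Lemma \ref{lem:conc}. Apply Theorem \ref{thm:route} and Lemma \ref{lem:scalar}(a) to the recalled patterns. By Eq.~\ref{eq:load}, each bucket holds at most $e^{2\eps n}$ of them.
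\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:att}]
In (a), rescale so that $\sigma=1$. In both parts, use the channel of Lemma \ref{lem:scalar}. Then $\bar V=P$ and $b=a$. Build the tree of Theorem \ref{thm:route}. Independently, give each pattern a standard exponential variable $Z_\mu$, and delete the patterns with $Z_\mu>e^{-\ell_\mu+\eps n}$. By Eq.~\ref{eq:load}, each bucket keeps at most $e^{2\eps n}$ patterns in expectation. Output the retrieved pattern that minimizes $Z_\mu/P^n(\bxi|\bp^\mu)$.

Let $\mu^*$ minimize this ratio over all $m$ patterns. Given $\bxi$, it has law $a(\bxi)$, and $Z_{\mu^*}/a_{\mu^*}(\bxi)$ is a standard exponential. Because $a$ is the posterior, $(\mu^*,\bxi)$ has the joint law of the source and the query. This pair is also independent of the tree before deletion. By (iv), $\mu^*$ lies in an active bucket with probability $1-o(1)$. By Lemma \ref{lem:conc}, $a_{\mu^*}(\bxi)\le e^{-\ell_{\mu^*}+\eps n/2}$ with probability $1-o(1)$, so $\mu^*$ also survives deletion with probability $1-o(1)$.

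The output thus equals the exact sample $\mu^*$ with probability $1-o(1)$. The mean of the pointers of $n$ independent exact samples is within $n^{-1/2}$ of $\mathrm{Att}(\bxi)$ in expected norm. Failures add $o(1)$ because the pointers are bounded.
\end{proof}

\section{Related Work}
\label{sec:related}

Keeler \cite{Keeler} proposed handling correlated patterns by placing SDM addresses where the data lies. Our hierarchy follows this proposal and also accounts for the work of finding the active addresses.

The closest results are those of Andoni and Razenshteyn \cite{AR} and of Andoni, Laarhoven, Razenshteyn and Waingarten \cite{ALRW}, who reduce arbitrary data to random data by recursive clustering. They allow adversarial queries, which we do not. They return approximate neighbors, with the exponents of the limit $n\gg\ln m$.

The exponents for random data in logarithmic dimension come from Dubiner \cite{Dubiner}, May and Ozerov \cite{MO}, Becker et al.\ \cite{BDGL} and Laarhoven \cite{Laarhoven}. Our contribution is to attain them on arbitrary patterns. Trees that examine coordinates in turn appear in \cite{MO,AK}, and entropy measures the cost of probing in \cite{Panigrahy}.

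Isoperimetry and hypercontractivity are the usual tools for lower bounds on hashing \cite{PTW,ALRW,KL}, including data-dependent hashing with short descriptions \cite{AR2}. In Theorem \ref{thm:lower} each test has a short description, while the whole tree may describe every pattern.

Fast Attention for arbitrary queries has been approached through kernel density estimation \cite{CKNS} and in fixed dimension \cite{HC}. It is conditionally hard at low temperature \cite{AS}. Sampling from a softmax by perturbing the scores and searching for the maximum is a known device \cite{ME}; see \cite{ZSPA} for recent reductions from Attention to vector search.

The argument in Eq.~\ref{eq:chain} and the use of the entropy power inequality follow classical converse proofs for multi-user channels \cite{WZ,Bergmans}. We use them to bound the running time of an algorithm. We also use the blowing-up method \cite{AGK} and the simulation of channels by Poisson processes \cite{LE}.

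\section{Discussion}
\label{sec:discussion}

In our setting, a cost computed for random patterns is a guarantee for all patterns, once noise is measured relative to the level that Attention tolerates. The construction also gives hierarchy a definite role. Each layer conditions on what the earlier layers have learned about the pattern, so that the next layer can treat its coordinates one at a time.

\textit{Limitations.} The queries are random perturbations of stored patterns, and Theorem \ref{thm:att} concerns the matched temperature. Trained Transformers need not satisfy either condition. The factors $e^{o(n)}$ are not negligible at $n=64$, and they make the bounds uninformative when $\ln m=o(n)$. Unlike Kanerva's memory, ours keeps individual patterns at its leaves and is written offline. We do not bound the time needed to write it. The lower bound covers trees only, and techniques such as function inversion \cite{McCauley} may do better outside this class. For binary patterns, we prove optimality only at near-linear size and for $\alpha\le0.31$.

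\section{Conclusion}

With exponentially many patterns and Gaussian query noise, a tree memory can sample from matched Attention on any pattern set with the exponents that random patterns require. The same holds for bit flips at near-linear size when $\alpha\le0.31$. In both cases the chain rule reduces the geometry of the patterns to a scalar inequality, whose extremal input is one coordinate of a random pattern.

\appendix
\section*{Appendix}

\section{Construction of the Hierarchy}
\label{app:route}

We prove Theorem \ref{thm:route}. Densities of addresses are taken with respect to counting measure in the finite case and Lebesgue measure in the Gaussian case. Write $\ln^+z=\max(\ln z,0)$.

\subsection{Read and Write Costs}

Fix a nonempty group $S$ of patterns. Let $\mathbf X$ be uniform on $S$ and generate $\mathbf Y,\mathbf W$. Put $\hat y=y$ in the finite case and $\hat y=\lfloor ny\rfloor/n$ in the Gaussian case. Let $q_i(w_i|\hat y_i,w_{<i})$ be the conditional density of $W_i$ given $\hat Y_i$ and $W_{<i}$. Then
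\begin{equation}
\label{eq:onecoord}
\E\ln\frac{V(W_i|X_i,Y_i)}{q_i(W_i|\hat Y_i,W_{<i})}
=I(X_i;W_i|Y_i,W_{<i})+I(Y_i;W_i|\hat Y_i,W_{<i}).
\end{equation}
The last term vanishes in the finite case. In the Gaussian case, it is at most the expected relative entropy of the law of $Y_i$ given $(\hat Y_i,X_i,W_i)$ from the uniform law on the rounding interval. Given $(X_i,W_i)$, the variable $Y_i$ is normal with variance $\sigma^2(1-\omega^2)$. Its log density varies by $O(1/n)$ on that interval, in expectation. So the last term is $O(1/n)$.

Let $\tilde q_i=(1-\frac1n)q_i+\frac1nq^0$, where $q^0$ is uniform in the finite case and is the $N(\hat y_i,1)$ density in the Gaussian case. Replacing $q_i$ by $\tilde q_i$ increases the left side of Eq.~\ref{eq:onecoord} by at most $O(1/n)$.

Split the coordinates into $L=\lceil\sqrt n\rceil$ consecutive nonempty blocks of length at most $L$. Let $V_j$, $\bar V_j$ and $Q_j$ be the products of $V$, $\bar V$ and $\tilde q_i$ over block $j$. Each is a probability density in the $j$th block of $\bw$, when its other arguments are fixed. Define
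\[
C_{\rm read}=\sum_{j=1}^L\ln^+\frac{V_j}{Q_j},\qquad C_{\rm write}=\sum_{j=1}^L\ln^+\frac{V_j}{\bar V_j}.
\]
We have $\ln^+z\le\ln z+1/z$ and $\E[Q_j/V_j]=\E[\bar V_j/V_j]=1$. With Eqs.~\ref{eq:chain} and \ref{eq:onecoord}, this gives
\begin{equation}
\label{eq:meancost}
\E\,C_{\rm read}\le nf(\alpha)+O(\sqrt n).
\end{equation}
For each fixed pattern, $C_{\rm write}$ is a sum of independent terms, with mean at most $nu+L$ and variance $O(n)$.

\subsection{From the Average Pattern to Every Pattern}
\label{app:peel}

Let $\eta=\eps/(4f(\alpha)+4\eps)$. By Eq.~\ref{eq:meancost} and Markov's inequality, the event $C_{\rm read}\le n(f(\alpha)+\eps)$ has probability at least $2\eta$ for large $n$. Hence it has conditional probability at least $\eta$ for at least an $\eta$ fraction of the patterns in $S$. Say that $S$ \emph{serves} these patterns. Start with all patterns, remove those served, and repeat. After $O(n)$ groups, every pattern is served.

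Fix a pattern $\bp^\mu$ and the densities $\tilde q_i$ of the group that serves it. Call a vector \emph{tame} if all its coordinates are within $\ln n$ of those of $\bp^\mu$. In the finite case, every vector is tame. Call $(\by,\bw)$ \emph{$\eps$-good} if both vectors are tame and
\[
\bw\in D_\mu,\qquad C_{\rm read}\le n(f(\alpha)+\eps),\qquad C_{\rm write}\le n(u+\eps).
\]
Every condition except the one on $C_{\rm read}$ fails with probability $o(1)$. So the pair is $\eps$-good with probability at least $\eta/2$. The set $A$ of those $\by$ for which its conditional probability is at least $\eta/4$ then has $P^n(A|\bp^\mu)\ge\eta/4$.

By McDiarmid's inequality, a query $\bxi$ generated from $\bp^\mu$ is, with probability $1-o(1)$, tame and equal to some $\by\in A$ outside at most $n^{2/3}$ coordinates. On tame vectors, the logarithms of the scalar densities $V$, $\bar V$ and $\tilde q_i$ are $O(\ln^2n)$ in absolute value. For $\tilde q_i$, the lower bound comes from $q^0$, and the upper bound holds because $q_i$ is a mixture of densities $V(\cdot|x,y)$. Each of these densities depends on at most one coordinate of the query. Replacing $\by$ by $\bxi$ therefore changes both costs and $\ln V^n$ by $O(n^{2/3}\ln^2n)$. We conclude that, with probability $1-o(1)$ over $\bxi$,
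\begin{equation}
\label{eq:good}
V^n\big(\{\bw:(\bxi,\bw)\text{ is $2\eps$-good}\}\,\big|\,\bp^\mu,\bxi\big)\ge e^{-\eps n}.
\end{equation}

\subsection{Addresses, Writing and Reading}

For each block $j$, draw an independent Poisson process of points $(w^j,t_j)$ with unit intensity. Here $w^j$ is a block of an address and $0<t_j\le\max(1,\sup V)^L$. A neuron at depth $j$ is a sequence of points, one from each of the first $j$ processes. Neurons at depth $L$ are buckets, with address $\bw=(w^1,\dots,w^L)$.

\emph{Write.} Store each pattern $\bp^\mu$ served by $S$ in every bucket whose address is tame, lies in $D_\mu$, and satisfies
\[ \sum_{j\le L}\ln^+(t_j/\bar V_j)\le n(u+2\eps). \]
Keep only the nonempty buckets and their ancestors.

\emph{Read.} A neuron at depth $j$ tests whether
\[ \sum_{l\le j}\ln^+(t_l/Q_l)\le n(f(\alpha)+2\eps), \]
with $Q_l$ evaluated at the query. In the Gaussian case it also tests the window condition $|\lfloor w_i\rfloor-\xi_i|\le3\ln n$ on each of its coordinates.

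\emph{Success.} Fix $\mu$ and a query satisfying Eq.~\ref{eq:good}. The region $\{t_j\le V_j(w^j)\}$ has measure one. It contains a point with probability $1-1/e$, and a uniformly chosen point in it has address density $V_j$. These choices are independent across blocks. So, with probability at least $(1-1/e)^Le^{-\eps n}$, they give a bucket with a $2\eps$-good address and $t_j\le V_j$ for all $j$. This bucket holds $\bp^\mu$ and is active. Taking $\lceil e^{2\eps n}\rceil$ independent trees for each group proves (iv). Property (i) holds by construction.

\emph{Counting.} Consider the expected number of sequences of length $j$ with $\sum_l\ln^+(t_l/Q_l)\le\Theta$. The processes are independent, so this is the measure of the corresponding region. Substitute $s_l=t_l/Q_l$ and integrate out the addresses, from the last block to the first. Since each $Q_l$ is a probability density, the result is at most
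\[
\mathrm{vol}\Big\{s\in\R_+^j:\sum_l\ln^+s_l\le\Theta\Big\}
\le e^\Theta\Big(\int_0^{e^\Theta}\min(1,1/s)\,ds\Big)^j=e^\Theta(1+\Theta)^j .
\]
For $\Theta=O(n)$ this is $e^{\Theta+o(n)}$. The same calculation with $\bar V_l$ bounds the copies of each pattern. Summing over depths, trees and groups gives the bounds in (ii) and (iii) with $4\eps+o(1)$ in place of $5\eps$.

\subsection{Binary Branching and Short Tests}

In the finite case, a process has $e^{O(L)}$ points in expectation. Join the children of each neuron by a balanced tree of tests that always pass.

In the Gaussian case, first sort the children by $\lfloor w_i\rfloor$, one coordinate of the block after another. Use balanced search trees whose nodes test whether their range meets the query's window. Then join the children in each unit cube as before. A query meets at most $(7\ln n)^L$ cubes. Each cube has $e^{O(L)}$ points in expectation, independently of the earlier blocks.

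In both cases the number of active neurons grows by a factor $e^{o(n)}$, and the size by a factor $\mathrm{poly}(n)$. Join the roots of all the trees in the same way. Abandon the construction in the negligible event that it has more than $e^{n^2}$ neurons, so that its depth is polynomial.

A neuron needs its numbers $\ln t_l$ and, for each coordinate, a table of $\ln\tilde q_i$ at the $O(n\ln n)$ values of $\hat y_i$ in the window. Values $t_l<e^{-n}$ can be raised to $e^{-n}$ without changing the test. Rounding all the logarithms to multiples of $1/n$ changes the tested sum by $O(1)$, which we add to the threshold. Thus every test has size and running time $\mathrm{poly}(n)$. This completes the proof of Theorem \ref{thm:route}. \qed

\section{The Worst Scalar Inputs}
\label{app:scalar}

\subsection{Gaussian Noise}

Given $X$, the variables $Y$ and $W$ are jointly normal with correlation $\omega$, so $u=U(\omega)$. Let $I(s)=I(X;X+G/\sqrt s)$. The noise in
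\[ W-(\omega/\sigma)Y=(1-\omega/\sigma)X+\sqrt{1-\omega^2}\,G' \]
is independent of that in $Y$, so their signal-to-noise ratios add. Therefore $I(X;W)=I(1)$ and $I(X;W|Y)=I(s_1)-I(s_0)$, where
\[
s_0=\frac1{\sigma^2}\ge1,\qquad s_1=s_0+\frac{(\sigma-\omega)^2}{\sigma^2(1-\omega^2)} .
\]
Let $\mathcal N$ denote entropy power. The entropy power inequality \cite{CT} gives $\mathcal N(Z+\sqrt\tau G)\ge\mathcal N(Z)+\tau$ for $G$ independent of $Z$. Hence
\[ \gamma(s):=\frac{e^{2I(s)}-1}s=\mathcal N(X+G/\sqrt s)-\frac1s \]
is nonincreasing in $s$. It follows that
\[
e^{2I(X;W|Y)}=\frac{1+s_1\gamma(s_1)}{1+s_0\gamma(s_0)}
\le\frac{1+s_1\gamma(s_0)}{1+s_0\gamma(s_0)}
\le\frac{1+s_1\gamma(1)}{1+s_0\gamma(1)}=e^{2E(I(1),\sigma,\omega)},
\]
with equality for normal $X$. Finally, for $a>0$,
\[
\partial_aE(a,\sigma,\omega)=\sum_{j\ge1}\big[(1-1/s_1)^j-(1-1/s_0)^j\big]e^{-2aj},
\]
which is nonnegative and nonincreasing. This proves Lemma \ref{lem:scalar}(a). \qed

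\subsection{Bit Flips}

Let $c(z)=\ln2-h(\frac{1-z}2)$, so that $c'=\artanh$. Let
\[ \phi(z)=\frac{\artanh z}z=\sum_{j\ge0}\frac{z^{2j}}{2j+1}, \]
which is increasing on $[0,1)$. Put $t=1-2\delta$ and $x=t\,|\E X|$. Then $I(X;W)=c(t)-c(x)$. Since $Y$ and $W$ are independent given $X$, we have $u=0$ and $I(X;W|Y)=I(X;W)-I(Y;W)$.

Write $\Phi(t,x)=I(Y;W)$. Note that $\Phi(t,0)=c(t^2)$ and $F(c(t))=c(t)-c(t^2)$. To prove $I(X;W|Y)\le F(I(X;W))$, it suffices to show that $\Phi$ is smallest at $x=0$ on each level curve of $c(t)-c(x)$. The case $x=t$ is trivial, so take $0<x<t<1$.

The four probabilities of $(Y,W)$ are $(1+t^2\pm2x)/4$ and, twice, $(1-t^2)/4$. Put
\[
v=\frac{4(t^2-x^2)}{(1-t^2)^2},\qquad \kappa=\frac{1-x^2}{1-t^2},\qquad \zeta=\frac v{2\kappa+v}.
\]
Differentiation gives $\partial_t\Phi=\frac t2\ln(1+v)$ and
\[
-\partial_x\Phi=\frac12\ln\frac{(1+x)^2(1+t^2-2x)}{(1-x)^2(1+t^2+2x)}=\artanh(x\zeta).
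\]
Now $\artanh\zeta=\frac12\ln(1+v/\kappa)$, and
\[ \ln(1+v)-\ln(1+v/\kappa)=\int_1^\kappa\frac{v\,ds}{s(s+v)}\ge\zeta\ln\kappa . \]
Hence $\partial_t\Phi\ge t\zeta\,(\phi(\zeta)+\frac12\ln\kappa)$.

Along a level curve, $dx/dt=\artanh t/\artanh x$. Comparing power series gives $\phi(t)\le\phi(x)+\frac12\ln\kappa$. Therefore
\[
-\partial_x\Phi\,\frac{dx}{dt}=t\zeta\,\phi(t)\frac{\phi(x\zeta)}{\phi(x)}
\le t\zeta\Big(\phi(x\zeta)+\frac12\ln\kappa\Big)\le\partial_t\Phi .
\]
So $\Phi$ is nondecreasing along the curve as it leaves $x=0$, as required.

For concavity, note that $F'(c(t))=1-2t\artanh(t^2)/\artanh t$. The logarithmic derivative of the subtracted term is
\[
\frac1t+\frac{2t}{(1-t^4)\artanh(t^2)}-\frac1{(1-t^2)\artanh t}.
\]
This is positive because $\artanh(t^2)\le t\artanh t$. Thus $F$ is concave, and so is its running maximum. At $t=3/4$ we have $F'=1-\frac32\ln(25/7)/\ln7>0$ and $c(3/4)>0.31$. So $F$ increases on $[0,0.31]$. This proves Lemma \ref{lem:scalar}(b). \qed

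\section{No Tree Does Better on Random Patterns}
\label{app:lower}

We prove Theorem \ref{thm:lower}. Let $\pi$ be the law of one pattern and $\pi'$ the resulting marginal law of the query.

We start with the final assertion of the theorem. At the stated noise levels, the mutual information between a pattern coordinate and a query coordinate is $\alpha$. The likelihood ratio $P^n(\bxi|\bp)/\pi'(\bxi)$ of the source is therefore $e^{\alpha n+O(\sqrt n)}$ in probability. The ratios of the other patterns have total mean $m-1\le e^{\alpha n-n^{2/3}}$. So the weight of the source tends to one.

\subsection{A Short Test Can Favor Only a Few Patterns}

Let $\mathcal T$ be a set that contains the pair (source, query) with probability $1-o(1)$. For a set $A$ of queries, define
\[
g_A(\bp)=\Pr\big(\bxi\in A,\ (\bp,\bxi)\in\mathcal T\,\big|\,\text{source }\bp\big),\qquad
\theta(A)=\inf\{\theta\ge0:\pi(g_A>\theta)\le1/m\}.
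\]
Let $A_v$ be the set of queries that activate neuron $v$. The definition of $T$ gives
\begin{equation}
\label{eq:budget}
\E\sum_v\pi'(A_v)\le T .
\end{equation}

\begin{lemma}
\label{lem:tree}
If the source is retrieved with probability at least $1/2$, then $\E\sum_v\theta(A_v)\ge m\,e^{-o(n)}$.
\end{lemma}

\begin{proof}
Each $A_v$ is an intersection of $e^{o(n)}$ tests. So it belongs to a fixed family $\mathcal A$ with $\ln|\mathcal A|\le e^{o(n)}$. Let $K=n+\lceil\log_2|\mathcal A|\rceil$. Say that $A$ \emph{favors} $\bp$ if $g_A(\bp)>\theta(A)$. A fixed $A$ favors more than $K$ of the patterns with probability at most $\binom m{K+1}m^{-K-1}\le2^{-K}$. With probability at least $1-2^{-n}$, no member of $\mathcal A$ does so. Fix such patterns, and any tree.

Suppose $\bp^\mu$ is not favored at the root and is retrieved at some leaf. Let $v$ be the deepest neuron on the path to that leaf at which it is not favored. Then $v$ is active, and either $v$ holds $\bp^\mu$ or a child of $v$ favors $\bp^\mu$. At most $2K$ patterns stand in this relation to a given $v$, and each of them has $g_{A_v}\le\theta(A_v)$. Hence
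\[
\sum_\mu\Pr\big(\bp^\mu\text{ is retrieved},\ (\bp^\mu,\bxi)\in\mathcal T\,\big|\,\text{source }\bp^\mu\big)\le K+2K\sum_v\theta(A_v).
\]
The left side is at most $m$ and has expectation at least $(1/2-o(1))m$. Since $K=e^{o(n)}$, the lemma follows.
\end{proof}

\subsection{Gaussian Patterns}

First take $0<\omega<\sigma$. Let $X\sim N(0,\gamma)$ with $\gamma=e^{2\alpha}-1$, and generate $Y,W$ by Eq.~\ref{eq:gauss}. Abbreviate $U=U(\omega)$ and $E=E(\alpha,\sigma,\omega)$. By the equality case in Appendix \ref{app:scalar},
\[
I_1:=I(X;W)=\alpha,\qquad I_{12}:=I(X,Y;W)=\alpha+U,\qquad I_2:=I(Y;W)=I_{12}-E .
\]
Let $\Gamma$ be the covariance matrix of $(X,Y)$. Its covariance given $W$ is $\Sigma=\Gamma-\mathbf z\mathbf z^T$, where $\mathbf z=(\gamma,\gamma+\sigma\omega)^T/\sqrt{\gamma+1}$. Let $\rho$ be the correlation coefficient of $\Sigma$. It is positive because $\Sigma_{12}=\gamma(1-\sigma\omega)/(\gamma+1)$.

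Put $s=z_1/\sqrt{\Sigma_{11}}$ and $t=z_2/\sqrt{\Sigma_{22}}$. The vector $\Sigma^{-1}\mathbf z$ is a positive multiple of $\Gamma^{-1}\mathbf z$, and hence of the regression coefficients $(1-\omega/\sigma,\ \omega/\sigma)$ of $W$ on $(X,Y)$. So $s>\rho t$ and $t>\rho s$. Define
\[
\lambda_1=\frac{s-\rho t}{s(1-\rho^2)},\qquad \lambda_2=\frac{t-\rho s}{t(1-\rho^2)} .
\]
These lie in $(0,1)$ and satisfy
\begin{equation}
\label{eq:lambda}
(1/\lambda_1-1)(1/\lambda_2-1)=\rho^2,\qquad \lambda_1s^2+\lambda_2t^2=\mathbf z^T\Sigma^{-1}\mathbf z .
\end{equation}
Given the first identity, Gaussian hypercontractivity \cite{OD} states that under the law $N(0,\Sigma)^{\otimes n}$ every product set satisfies $\Pr(B\times A)\le\Pr(B)^{\lambda_1}\Pr(A)^{\lambda_2}$.

Let $\mathcal T$ consist of the pairs whose empirical second-moment matrix is within $n^{-1/3}$ of $\Gamma$ in each entry. On $\mathcal T$, the log density of $N(0,\Gamma)^{\otimes n}$ with respect to $N(0,\Sigma)^{\otimes n}$ is $n(\frac12\mathbf z^T\Sigma^{-1}\mathbf z-I_{12})+o(n)$. On the two projections of $\mathcal T$, the corresponding marginal log densities are $n(s^2/2-I_1)+o(n)$ and $n(t^2/2-I_2)+o(n)$. Intersect $B$ and $A$ with these projections, change measure, and apply hypercontractivity. The quadratic terms cancel by Eq.~\ref{eq:lambda}. Under the true law of source and query, this leaves
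\[
\Pr\big((B\times A)\cap\mathcal T\big)\le e^{n(\lambda_1I_1+\lambda_2I_2-I_{12})+o(n)}\,\pi(B)^{\lambda_1}\pi'(A)^{\lambda_2}.
\]
For $0\le\theta<\theta(A)$, take $B=\{g_A>\theta\}$. Then $\pi(B)>1/m$, and the left side is at least $\theta\,\pi(B)$. Since $m=e^{nI_1-o(n)}$, we obtain
\[
\theta(A)\le m\,e^{n(\lambda_2I_2-I_{12})+o(n)}\,\pi'(A)^{\lambda_2}.
\]
Sum over neurons. Lemma \ref{lem:tree}, H\"older's inequality and Eq.~\ref{eq:budget} give
\[
r^{1-\lambda_2}\,T^{\lambda_2}\ge e^{n(I_{12}-\lambda_2I_2)-o(n)}=e^{n[(1-\lambda_2)(\alpha+U)+\lambda_2E]-o(n)} .
\]
This proves (a) for $0<\omega<\sigma$. For $\omega=0$, the hypothesis on $r$ also holds for every small positive $\omega$, and the claim follows from the continuity of $E$. For $\omega=\sigma$, we have $E=0$ and the claim is trivial. \qed

\subsection{Binary Patterns}

Let $\mathcal T$ contain all pairs, put $\delta=\delta_\alpha$, and fix $\eps\in(0,1/4)$. Neurons with $\theta(A_v)\le e^{-\eps n}$ contribute at most $re^{-\eps n}$ to the expectation in Lemma \ref{lem:tree}, which is negligible. Since $\theta\le1$, the expected number of neurons with $\theta(A_v)>e^{-\eps n}$ is at least $m\,e^{-o(n)}$.

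Let $A$ be the query set of such a neuron. The set $B=\{g_A>e^{-\eps n}\}$ has more than $2^n/m\ge e^{nh(\delta)}$ elements. Let $\mathbf X$ be uniform on $B$, and let $\mathbf Y$ be its noisy version. Mrs.\ Gerber's Lemma \cite{WZ} states that $H(\mathbf X)\ge nh(p)$, with $p\le1/2$, implies $H(\mathbf Y)\ge nh(p(1-\delta)+(1-p)\delta)$. Thus
\[ H(\mathbf Y)\ge nh\big(2\delta(1-\delta)\big). \]

Given any value of $\mathbf X$, the Hamming distance $d$ from $\mathbf Y$ to $A$ vanishes with probability more than $e^{-\eps n}$. McDiarmid's inequality bounds this probability by $\exp(-2(\E d)^2/n)$, so $\E d\le n\sqrt\eps$. Describing $\mathbf Y$ by a nearest point of $A$ and the differing bits gives $H(\mathbf Y)\le\ln|A|+nh(\sqrt\eps)$.

Combining the two entropy bounds with $\pi'(A)=2^{-n}|A|$ and Eq.~\ref{eq:budget}, we get
\[
T\ge m\,2^{-n}\,e^{n[h(2\delta(1-\delta))-h(\sqrt\eps)]-o(n)}=e^{n[F(\alpha)-h(\sqrt\eps)]-o(n)} .
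\]
Letting $\eps\to0$ proves (b). \qed

\end{document}
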